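# Structural Power of Logic Programs Beyond Treewidth: How Far Can Cycles Decrease Width?

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive cycles let a normal logic program pass more information through a separator than a Boolean formula can. Hecher (2023) used this to decrease treewidth from $k$ to $O(k/\log k)$ when translating SAT into Answer Set Programming (ASP). We determine how far this effect goes for more general width measures of the signed incidence graph.

A polynomial-time reduction turns a formula with a tree decomposition of width $k$ into a normal program of Boolean-width at most $\log k+O(1)$ and mim-width 1, whose strongly connected components have at most two atoms. Among model-preserving translations, this Boolean-width is worst-case optimal up to an additive constant, whereas tight programs need $\Omega(k)$. Consistency is therefore NP-complete at mim-width 1, although we solve it in polynomial time for tight programs given with a decomposition of bounded mim-width.

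More generally, for every monotone and subadditive measure on cut matrices, we determine up to a constant factor the width that normal and tight programs of unrestricted size need to represent all formulas of treewidth $k$. All bounds on width are unconditional.

## 1 Introduction

Answer Set Programming (ASP) (Brewka, Eiter, and Truszczyński 2011) describes solutions by rules and demands a non-circular derivation of every true atom. For *tight* programs, whose positive dependency graph is acyclic, this demand is a local condition (Fages 1994). In the presence of cycles, the order of derivation matters, and it can carry information.

**Example 1 (A Clause as a Cycle).** Consider the rules $a\leftarrow y$, $b\leftarrow z$, $a\leftarrow b$, and $b\leftarrow a$. Requiring both $a$ and $b$ expresses the clause $y\vee z$. The truth values of $a$ and $b$ are then the same in all answer sets. Only the order in which they are derived varies.

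Consistency of normal programs is NP-complete, like SAT, but treewidth tells the two problems apart. At treewidth $k$, SAT is solvable in time $2^{O(k)}\cdot\mathrm{poly}(n)$ and normal ASP in time $2^{O(k\log k)}\cdot\mathrm{poly}(n)$ (Fichte and Hecher 2019). The latter is optimal under the Exponential Time Hypothesis (ETH) (Hecher 2022).

Hecher (2023) turned this gap into a translation from SAT to normal ASP that decreases treewidth to $O(k/\log k)$. That translation creates large strongly connected components (SCCs). With SCCs of bounded size, the runtime is single-exponential again (Fandinno and Hecher 2021).

SAT is also tractable for measures far more general than treewidth, such as rank-width and mim-width. This suggests three questions.

- Is a logarithmic factor all that cycles can gain, or is this limit specific to treewidth?
- Does a substantial gain require large SCCs?
- Is there one quantity that predicts the best possible decrease for every width measure?

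**Contributions.** We answer these questions for branch decompositions of the signed incidence graph.

- We give a polynomial-time reduction from formulas with a tree decomposition of width $k$ to normal programs of *Boolean-width at most $\log k+O(1)$ and mim-width 1*, with *SCCs of size at most two*. For some formulas, every model-preserving translation needs Boolean-width $\log k-O(1)$, and $\Omega(k)$ if the result is tight. So the shortest cycles already yield an exponential decrease.
- Given a decomposition, we decide tight programs in time polynomial in the input size and the number of *unions* of columns of its cut matrices. For normal programs, *chains* of such unions take their place. This yields a trichotomy for hereditary classes of cut matrices. In its middle case, tight programs are tractable and normal programs are NP-hard.
- We show that unions and chains determine the optimal decrease, up to an absolute constant factor, for *every* monotone and subadditive measure. Here the size of the program is not restricted.

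Table 1 summarizes the bounds. A refutation of ETH has recently been claimed (see Dias and Lima 2026), and none of our theorems assumes ETH.

| Measure | Tight programs | Normal programs |
|---|---|---|
| Primal treewidth | $\Theta(k)$ | $\Theta(k/\log k)$ |
| Rank-width | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |
| Boolean-width | $\Theta(k)$ | $\log k\pm O(1)$ |
| Mim-width | $\Omega(k/\log n)$ with $n$ rules | $1$, with polynomial size |

*Table 1: Worst-case width needed to represent formulas of treewidth $k$. The decrease in the first row is due to Hecher (2023).*

**Related Work.** SAT can be solved by dynamic programming for signed rank-width (Ganian, Hliněný, and Obdržálek 2013) and for mim-width (Sæther, Telle, and Vatshelle 2014). Our algorithm follows their scheme of guessing what happens outside a cut (see also Bui-Xuan, Telle, and Vatshelle 2011). Disjunctive ASP is fixed-parameter tractable for signed clique-width (Bliem, Ordyniak, and Woltran 2016). Hecher and Kiesel (2024) decrease several parameters exponentially, but they use disjunctive programs. We know of no published results on normal programs for Boolean-width or mim-width.

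Mengel and Wallon (2020) compare width measures for CNF encodings by means of communication complexity. Our lower bound uses this method with the expander formulas of Bova et al. (2014). Eiben et al. (2022) classify cuts by Ramsey's theorem, as our trichotomy does. Two ingredients of our first reduction are also familiar. Forcing all gadget atoms to be true resembles saturation (Eiter and Gottlob 1995), and adding harmless edges is a common way to lower mim-width (e.g., Bergougnoux and Jaffke 2025).

## 2 Preliminaries

Logarithms are binary. Formulas are in CNF, and a model is identified with its set of true variables.

**Answer Set Programming.** A *normal program* $\Pi$ is a finite set of rules. A rule $r$ has a head $H_r$ with at most one atom, a positive body $B_r^+$, and a negative body $B_r^-$. A rule with empty head is a *constraint*. A set of atoms written in a body stands for their conjunction. We write $\|\Pi\|$ for the size of $\Pi$.

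A set $M\subseteq\mathrm{at}(\Pi)$ is an *answer set* if it satisfies all constraints and is the least model of the rules $H_r\leftarrow B_r^+$ with $H_r\ne\emptyset$ and $B_r^-\cap M=\emptyset$. The *dependency graph* has an arc from each atom of $B_r^+$ to the head of $r$. The program is *tight* if this graph is acyclic.

We say that $\Pi$ *represents* a formula $F$ if the sets $M\cap\mathrm{var}(F)$, for the answer sets $M$ of $\Pi$, are exactly the models of $F$.

**Tree Decompositions (TDs).** A TD of $F$ is a rooted tree $T$ with bags $\chi(t)\subseteq\mathrm{var}(F)$. The variables of each clause lie in a common bag, and the bags containing a given variable form a nonempty subtree. The width is the largest bag size minus one. Primal treewidth of programs is defined likewise, with rules in place of clauses.

By copying nodes, we assume that every node has at most two children. We also assume that every clause and every variable has a *home* node whose bag covers it, and that no node is home to two clauses or to two variables. This takes polynomial time and keeps a path a path.

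**Branch Decompositions (BDs).** Let $V=\mathrm{at}(\Pi)\cup\Pi$. The *signed incidence graph* on $V$ has a head, positive, or negative edge between atom $a$ and rule $r$ if $a$ is in $H_r$, $B_r^+$, or $B_r^-$, respectively. A *BD* is a rooted binary tree with leaf set $V$. It is *linear* if every inner node has a leaf child. The leaves below a node form a *side*.

A side $X$ has six *cut matrices*, whose rows are atoms and whose columns are rules. For each of the three signs, one 0/1 matrix records the edges between atoms in $X$ and rules outside $X$. Another records the edges between atoms outside $X$ and rules in $X$.

We construct BDs from a TD by partitioning $V$ into *lists* $L_t$. Bottom-up, we join the BDs of the children of $t$ and then add the elements of $L_t$ one at a time. Every side is then a singleton or a *$t$-side*, which consists of all lists strictly below $t$ and a prefix of $L_t$. If $T$ is a path rooted at an end, the BD is linear.

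**Width Measures.** A *pattern* of a matrix $A$ arises from $A$ by deleting and permuting rows and columns, copying columns, and adding zero rows and zero columns. A *measure* is a function $f$ from 0/1 matrices to nonnegative integers with two properties.

- It is *monotone*: $f(A')\le f(A)$ for every pattern $A'$ of $A$.
- It is *subadditive*: if the rows of $A$ are split into matrices $A_1$ and $A_2$, then $f(A)\le f(A_1)+f(A_2)$.

The *$f$-width* of a BD is the maximum of $f$ over its cut matrices. The $f$-width of $\Pi$ is the minimum over its BDs.

Identify column $j$ of $A$ with the set $C_j$ of rows in which it has a 1. A *union* of $A$ is a union of columns, possibly empty, and $\mathrm{un}(A)$ is the number of unions. We use four measures:

- the number of nonzero rows, which gives primal treewidth up to a constant factor (Appendix B);
- the rank over $\mathrm{GF}(2)$, which gives *rank-width*;
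- $\lceil\log \mathrm{un}(A)\rceil$, which gives *Boolean-width*;
- the largest order $\mathrm{mim}(A)$ of a permutation submatrix, which gives *mim-width*.

The last three agree, up to rounding and a factor of two, with the usual cut functions applied to each sign separately.

**Chains.** A *chain* of $A$ is a set of nonempty unions that is totally ordered by inclusion. Let $\mathrm{ch}(A)$ be the number of chains, including the empty one. The *height* $\mathrm{ht}(A)$ is the size of a largest chain.

**Example 2.** The identity matrix $I_w$ has $2^w$ unions and at least $w!$ chains. The *staircase* $\Delta_w$, with columns $C_j=\{1,\dots,j\}$ for $1\le j\le w$, has only $w+1$ unions but $2^w$ chains.

**Observation 1.** *Let $A$ have at most $n\geq1$ distinct columns, and let $h=\mathrm{ht}(A)$.*

1. *The values $\mathrm{un}$, $\mathrm{ch}$, and $\mathrm{ht}$ are invariant under transposition.*
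2. *There are rows $i_1,\dots,i_h$ and columns $j_1,\dots,j_h$ with $i_e\in C_{j_e}$ and $i_{e'}\notin C_{j_e}$ for $e'>e$.*
3. *We have $2^h\le\mathrm{ch}(A)\le(2n)^h$ and $\mathrm{un}(A)\le\mathrm{ch}(A)\le 2^{\mathrm{un}(A)}$.*
4. *We have $\mathrm{un}(A)\le(n+1)^{\mathrm{mim}(A)}$ (cf. Belmonte and Vatshelle 2013).*

*Proof.* (1) The map $U\mapsto\{j\mid C_j\not\subseteq U\}$ sends unions of $A$ to unions of its transpose. It is injective and reverses inclusion, and there is such a map in the other direction as well. Hence both families have the same size and equally many totally ordered subsets of each size. In each family, exactly half of all these subsets avoid $\emptyset$.

(2) Take a chain $U_1\subset\dots\subset U_h$ and let $U_0=\emptyset$. Choose $i_e\in U_e\setminus U_{e-1}$ and $j_e$ with $i_e\in C_{j_e}\subseteq U_e$.

(3) Subsets of chains are chains. Every chain extends to a maximal one, which consists of the partial unions of a sequence of $h$ columns, with repetitions allowed. The second pair of bounds is immediate.

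(4) In a minimal set of columns with a given union, each column has a private row. Such a set has at most $\mathrm{mim}(A)$ elements. ∎

## 3 Decreasing Width via Cycles of Length Two

A staircase has few unions but many chains. We now construct programs whose cut matrices have nested columns, and which send a whole bag assignment through them.

### 3.1 Hiding a Matching in a Staircase

Every TD node guesses its own copy of its bag. Neighboring copies are synchronized by binary clauses, each expressed as in Example 1. These cycles would form a large induced matching across a cut. However, their atoms must all be true. We may therefore add the atoms of earlier cycles to the bodies of later ones, which turns the matching into a staircase.

**Involved Atoms.** Let $(T,\chi)$ be a TD of $F$ of width at most $k$, where $k\ge1$. For $x\in\chi(t)$ we use atoms $x_t$ and $\hat x_t$, which stand for the literals $x$ and $\neg x$. If $y$ is one of them, then $\bar y$ is the other. At the home $t$ of $x$, we identify $x_t$ with $x$.

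Let $t$ be a node with parent $t'$. For each $x\in\chi(t)\cap\chi(t')$ we create the two *wires* $(x_t,\hat x_{t'})$ and $(\hat x_t,x_{t'})$. These at most $2(k+1)$ wires form the *bundle* of $t$. Number all wires as $(y_1,z_1),\dots,(y_N,z_N)$, bundle by bundle in a post-order of $T$.

Wire $i$ has two *wire atoms* $a_i$ and $b_i$. Let $E_i$ be the set of wire atoms of all bundles preceding the bundle of wire $i$. Finally, there is a goal atom $g$.

**The Reduction.** The program $\mathcal R(F)$ consists of three blocks.

**Block 1: Local Assignments.** For every node $t$ and every $x\in\chi(t)$, we add
$$x_t\leftarrow\neg\hat x_t,\qquad \hat x_t\leftarrow\neg x_t.\tag{1}$$
If $t$ is home to a clause whose literals correspond to the atoms $\ell_1,\dots,\ell_p$ of $t$, we add
$$\leftarrow\neg\ell_1,\dots,\neg\ell_p.\tag{2}$$

**Block 2: Wires.** For $1\le i\le N$, we add
$$a_i\leftarrow\neg\bar y_i,\qquad b_i\leftarrow\neg\bar z_i,\tag{3}$$
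$$a_i\leftarrow E_i\cup\{b_1,\dots,b_i\},\tag{4}$$
$$b_i\leftarrow E_i\cup\{a_1,\dots,a_i\}.\tag{5}$$

**Block 3: Goal.** We add
$$g\leftarrow a_1,b_1,\dots,a_N,b_N,\qquad\leftarrow\neg g.\tag{6}$$

**Example 3.** Let $F=(u\vee\neg x)\wedge(x\vee v)$, with $\chi(t)=\{u,x\}$ and root bag $\chi(t')=\{x,v\}$. Block 2 is as follows.

| Rules | Wire 1 | Wire 2 |
|---|---|---|
| (3) | $a_1\leftarrow\neg\hat x_t$; $\ b_1\leftarrow\neg x_{t'}$ | $a_2\leftarrow\neg x_t$; $\ b_2\leftarrow\neg\hat x_{t'}$ |
| (4) | $a_1\leftarrow b_1$ | $a_2\leftarrow b_1,b_2$ |
| (5) | $b_1\leftarrow a_1$ | $b_2\leftarrow a_1,a_2$ |

If both copies of $x$ are true, we derive $a_1,b_1,b_2,a_2$ in this order. If both are false, the order is $b_1,a_1,a_2,b_2$. If they differ, one of the two cycles is never entered.

### 3.2 Properties and Consequences

**Theorem 1 (Width-Awareness).** *Given $F$ and a TD of width at most $k\geq 1$, one can compute in polynomial time $\mathcal R(F)$ and a BD in which every cut matrix has nested columns and at most $32k$ unions. Its mim-width is thus at most 1, and its Boolean-width is at most $\lceil\log k\rceil+5$. The BD is linear if the TD is a path.*

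*Proof.* For $y\in\{x_t,\hat x_t\}$, form a sequence $W(y)$ as follows. For each wire atom whose Rule (3) has body $\neg y$, write its two rules and then the atom itself. The list $L_t$ begins with Constraint (2), if present. For each $x\in\chi(t)$, it continues with
$$x_t,\quad W(x_t),\quad(\hat x_t\leftarrow\neg x_t),\quad\hat x_t,\quad W(\hat x_t),\quad(x_t\leftarrow\neg\hat x_t).$$
The list of the root ends with the rule for $g$, the atom $g$, and the constraint on $g$.

The cut matrices of a singleton have at most one row or at most one column. So let $X$ be a $t$-side.

*Head and negative edges.* These edges stay within a list. Only atoms of the form $x_t$ precede one of their own rules, and the corresponding stretches of $L_t$ are disjoint. Every other atom comes directly after its rules. Hence each head matrix has at most one nonzero row.

Constraint (2) precedes all atoms of its list. Apart from it, the rules containing $\neg y$ follow $y$, in disjoint stretches for different atoms $y$. So one negative matrix has at most one nonzero row, and the other has at most one nonzero column.

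*Positive columns are nested.* The columns are the sets $B_r^+\cap X$ for $r\notin X$ in one matrix, and the sets $B_r^+\setminus X$ for $r\in X$ in the other. Bodies of Rules (4) and (5) from different bundles are nested because of the sets $E_i$. The body of the goal rule contains them all. Within a bundle, Rules (4) have nested bodies, and so do Rules (5).

It remains to compare a rule $r$ of type (4) with a rule $r'$ of type (5) from the same bundle. Let $E$ be their common set $E_i$. Rule $r$ and the $a$-atoms of this bundle lie in the list of some node. Rule $r'$ and the $b$-atoms lie in the list of its parent. If $X$ meets the parent's list, it contains the child's list. This gives two cases.

- If $r,r'\notin X$, then $X$ misses the parent's list. Hence $B_r^+\cap X=E\cap X\subseteq B_{r'}^+\cap X$.
- If $r,r'\in X$, then $X$ contains the child's list. Hence $B_{r'}^+\setminus X=E\setminus X\subseteq B_r^+\setminus X$.

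*There are few positive columns.* The bundles of $t$ and its descendants form an interval in the post-order. Call the bundles of $t$ and of its children *open*. The other bundles of the interval lie inside $X$ with all their atoms and rules. Bundles outside the interval lie outside $X$.

The open bundles have at most $12(k+1)$ rules of types (4) and (5). For any other rule $r\notin X$, the set $B_r^+\cap X$ is empty or consists of all wire atoms in $X$. For any other rule $r\in X$ of type (4) or (5), the set $B_r^+\setminus X$ depends only on which open bundles precede the bundle of $r$. This leaves at most four possibilities.

Including the goal rule, each matrix has at most $12(k+1)+5$ distinct nonzero columns. As they are nested, there are at most $12k+18\le32k$ unions. ∎

Neither larger programs nor longer cycles can improve the Boolean-width by more than an additive constant. The proof is in Appendix A.

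**Theorem 2 (The Decrease Is Optimal).** *There is an $\varepsilon>0$ such that for every $k\ge1$, some 2-CNF formula $F_k$ with $k+1$ variables and $O(k)$ clauses has the following properties.*

1. *Every BD of a normal program representing $F_k$ has a cut matrix with at least $2^{\varepsilon k}$ chains. Its Boolean-width is at least $\log(\varepsilon k)$.*
2. *Every BD of a tight program with $n$ rules representing $F_k$ has a cut matrix with at least $2^{\varepsilon k}$ unions. Its Boolean-width is at least $\varepsilon k$, and its mim-width is at least $\varepsilon k/\log(n+1)$.*

**Theorem 3 (Correctness).** *The map $M\mapsto M\cap\mathrm{var}(F)$ is a bijection from the answer sets of $\mathcal R(F)$ to the models of $F$. Every SCC of $\mathcal R(F)$ has at most two atoms.*

*Proof.* Rules (1) choose an assignment for each bag, and Constraints (2) check the clauses. For a fixed choice, the remaining rules with a head form a Horn program, so they have a unique least model.

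If $y_i$ and $z_i$ are both false, then $a_i$ can only be derived after $b_i$, and vice versa. Neither is derived, so the constraint on $g$ fails. Suppose instead that $y_i\vee z_i$ holds for all $i$. Then all wire atoms are derived, by induction on $i$: Rules (3) give one of $a_i,b_i$, and Rule (4) or (5) gives the other.

The clauses $y_i\vee z_i$ say that neighboring bags agree. Since the bags containing a variable are connected, the successful choices correspond bijectively to the models of $F$.

Every arc of the dependency graph leads to a later wire, leads to $g$, or joins the two atoms of one wire. This bounds the SCCs. ∎

Putting all variables into every bag of a path gives the following.

**Corollary 1 (Hardness at Width One).** *Consistency of normal programs is NP-complete even if all SCCs have at most two atoms and a linear BD of mim-width 1 is given.*

## 4 Further Insights into the Power of Cycles

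### 4.1 Which Cuts Make Cycles Hard?

The next theorem, also proved in Appendix A, locates the difference between tight and normal programs.

**Theorem 4 (Unions versus Chains).** *Let a normal program $\Pi$ be given with a BD whose cut matrices have at most $u$ unions and at most $c$ chains each. Consistency can be decided in time $c^{O(1)}\cdot\mathrm{poly}(\|\Pi\|)$. If $\Pi$ is tight, time $u^{O(1)}\cdot\mathrm{poly}(\|\Pi\|)$ suffices.*

**Corollary 2 (Runtimes).** *Up to polynomial factors, consistency of normal programs can be decided in time $2^{O(r^2)}$ given a BD of rank-width $r$, and in time $2^{O(2^b)}$ given a BD of Boolean-width $b$. For tight programs, the latter drops to $2^{O(b)}$.*

*An algorithm with runtime $2^{o(2^b)}\cdot\mathrm{poly}(\|\Pi\|)$, even for SCCs of size at most two, would decide SAT in time $2^{o(k)}\cdot\mathrm{poly}(n)$ given a TD of width $k$.*

*Proof.* A matrix of rank $r$ has at most $2^r$ distinct columns. Its height is at most $r$, since the submatrix in Observation 1(2) is nonsingular. Hence it has at most $2^{r^2+r}$ chains. The upper bounds now follow from Theorem 4 and Observation 1(3). The last statement follows from Theorems 1 and 3, since $2^b=O(k)$ there. ∎

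Call a class $\mathcal A$ of matrices *hereditary* if it is closed under taking patterns and copying rows.

**Theorem 5 (Trichotomy).** *Let $\mathcal A$ be hereditary. Consider consistency for programs given with a BD all of whose cut matrices lie in $\mathcal A$.*

1. *If $\mathcal A$ contains all identity matrices, the problem is NP-hard for tight programs.*
2. *If $\mathcal A$ omits an identity matrix but contains all staircases, the problem is polynomial for tight programs. It is NP-hard for normal programs with SCCs of size at most two.*
3. *If $\mathcal A$ omits an identity matrix and a staircase, the problem is polynomial for normal programs.*

*Proof.* (1) Guess each variable as in Rules (1). For each clause $C$, add $\leftarrow\neg q_C$ and a rule $q_C\leftarrow\ell$ for the atom $\ell$ of each of its literals. This program is tight. In any BD, each column of a cut matrix has at most one 1, so the matrix is a pattern of an identity matrix.

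(2) Here $\mathrm{mim}$ is bounded on $\mathcal A$, so Observation 1(4) and Theorem 4 give the algorithm. Every matrix with nested columns belongs to $\mathcal A$, so Theorems 1 and 3 give hardness.

(3) In the submatrix of Observation 1(2), color each pair $e'<e$ by the entry in row $i_{e'}$ and column $j_e$. A monochromatic set of $w$ indices induces $I_w$ or $\Delta_w$. By Ramsey's theorem, the height is bounded on $\mathcal A$. Now apply Observation 1(3) and Theorem 4. ∎

### 4.2 The Optimal Decrease for Every Measure

Hecher's reduction exploits the chains of identity matrices, and $\mathcal R$ exploits those of staircases. In fact, the chains of any matrix can be used. Appendix B gives the construction, which does not depend on either reduction.

**Theorem 6 (Universal Reduction).** *Let $F$ have a TD of width at most $k$, and let $A$ be a matrix with $\mathrm{ch}(A)\ge2^{k+1}$. Then $F$ is represented by a normal program with a BD whose $f$-width is at most $29f(A)$ for every measure $f$. If $\mathrm{un}(A)\ge2^{k+1}$, the program can be chosen tight. Its size is $2^{O(k)}$ times a polynomial in the sizes of $F$, the TD, and $A$.*

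For a measure $f$, define
$$\kappa_f(k)=\min\{f(A)\mid\mathrm{ch}(A)\ge2^k\},\qquad\lambda_f(k)=\min\{f(A)\mid\mathrm{un}(A)\ge2^k\}.$$

**Theorem 7 (Characterization).** *Let $f$ be a measure and $k\ge1$. The least $w$ such that every formula of treewidth at most $k$ is represented by a normal program of $f$-width at most $w$ is $\Theta(\kappa_f(k))$. For tight programs, it is $\Theta(\lambda_f(k))$. The hidden constants do not depend on $f$.*

*Proof.* Let $D$ be block diagonal with blocks $A$ and $A'$. Then $f(D)\le f(A)+f(A')$ and $\mathrm{un}(D)=\mathrm{un}(A)\,\mathrm{un}(A')$. We also have $\mathrm{ch}(D)\ge\mathrm{ch}(A)\,\mathrm{ch}(A')$. Indeed, any chain of $A$ can be continued by any chain of $A'$ after adding the largest union of $A$ to the members of the latter.

It follows that $\kappa_f(k+1)\le2\kappa_f(k)$, so Theorem 6 gives $w\le58\kappa_f(k)$.

Conversely, $F_k$ has treewidth at most $k$. By Theorem 2, every BD of a normal program representing it has a cut matrix $A$ with $\mathrm{ch}(A)\ge2^{\varepsilon k}$. Taking $\lceil1/\varepsilon\rceil$ diagonal copies of $A$ shows that $\kappa_f(k)\le\lceil1/\varepsilon\rceil f(A)$.

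The argument for tight programs is the same with $\mathrm{un}$ in place of $\mathrm{ch}$. ∎

**Corollary 3.** *The bounds in Table 1 hold.*

*Proof.* A matrix with $w$ nonzero rows has at most $2^w$ unions and at most $(2w)^w$ chains, by Observation 1. Together with $I_w$, this gives the first row.

A matrix of rank $r$ has at most $2^{r^2+r}$ chains. The inner product matrix on $\mathrm{GF}(2)^r$ has rank $r$, and its unions are the complements of subspaces (cf. Bui-Xuan, Telle, and Vatshelle 2011). There are at least $2^{\lfloor r^2/4\rfloor}$ subspaces, which gives the second row.

The last two rows follow from Theorems 1–3. ∎

## 5 Discussion and Conclusion

What positive cycles gain at a cut is the step from unions to chains. This step is worth a logarithmic factor for treewidth and at most a constant factor for rank-width. For Boolean-width it is exponential, and for mim-width it separates polynomial time from NP-hardness. In the last two cases, cycles of length two already achieve the full effect.

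Our algorithms assume that a decomposition is given. The universal reduction has size exponential in $k$, so it settles representability but does not by itself give runtime lower bounds. It would be interesting to know for which families of matrices polynomial size suffices. Another open question is which quantity replaces the number of chains in Theorem 7 when the SCC size is bounded.

## A Proofs of Theorems 2 and 4

We use a variant of level mappings (Ben-Eliyahu and Dechter 1994; Fages 1994). A *timing* of $Y\subseteq V$ is a map $\tau:Y\to\mathbb Q_{>0}\cup\{\infty\}$. For a timing of $V$, put
$$\mathrm{pos}(r)=\max_{a\in B_r^+}\tau(a),\qquad\mathrm{neg}(r)=\min_{a\in B_r^-}\tau(a),\qquad\mathrm{der}(a)=\min_{r:\,a\in H_r}\tau(r).$$
The *default* values are $\max\emptyset=0$ and $\min\emptyset=\infty$. Call $r$ *applicable* if $\mathrm{pos}(r)<\infty=\mathrm{neg}(r)$. Vertices are *correct* under the following conditions.

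- An applicable rule must have a head and satisfy $\mathrm{pos}(r)<\tau(r)<\infty$. Any other rule must have time $\infty$.
- An atom with $\mathrm{der}(a)<\infty$ must satisfy $\mathrm{der}(a)<\tau(a)<\infty$. Any other atom must have time $\infty$.

A timing is correct if all vertices are.

**Lemma 1 (Timings).** *The answer sets of $\Pi$ are the sets $\{a\mid\tau(a)<\infty\}$ for the correct timings $\tau$ of $V$.*

*Proof.* Let $\tau$ be correct, and let $M$ be its set of atoms of finite time. The applicable rules are those whose bodies hold in $M$. They have heads in $M$, so $M$ is a model. Each atom of $M$ has an applicable rule whose positive body has smaller times. By induction on time, all of $M$ is derivable.

Conversely, let $M$ be an answer set. Give time $2i$ to the atoms first derived in round $i\geq1$ of the least-model computation. Give time $\mathrm{pos}(r)+1$ to each rule $r$ whose body holds in $M$, and time $\infty$ to everything else. This timing is correct. ∎

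For tight programs, answer sets coincide with supported models (Fages 1994). Lemma 1 then also holds for *two-valued* timings, which take values in $\{0,\infty\}$ and for which the comparisons between finite times are dropped.

**Profiles.** The *profile* $\mathrm{out}(\tau)$ of a timing of $Y$ has three components. They are the functions $\mathrm{pos}$, $\mathrm{neg}$, and $\mathrm{der}$ on the vertices outside $Y$, with maxima and minima taken over $Y$ only.

Each non-default value $\theta$ of a component has a *level set*. It consists of the vertices with value at least $\theta$ for $\mathrm{pos}$, and at most $\theta$ for $\mathrm{neg}$ and $\mathrm{der}$. A level set is the set of outside neighbors, for the relevant sign, of some subset of $Y$. Call any triple of functions with this property a *candidate for $Y$*.

Let $p$ and $p'$ be candidates for disjoint sets $Y$ and $Y'$. Define $p\oplus p'$ outside $Y\cup Y'$ by taking pointwise maxima for $\mathrm{pos}$ and minima otherwise. This is a candidate for $Y\cup Y'$, and $\mathrm{out}(\tau\cup\tau')=\mathrm{out}(\tau)\oplus\mathrm{out}(\tau')$.

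All these notions are invariant under order automorphisms of $\mathbb Q_{>0}$. Every increasing bijection between finite subsets extends to such an automorphism. We may therefore *normalize* a tuple of candidates by replacing its positive finite values by their ranks. The *signature* of a timing $\tau$ of $V$ at a side $X$ is the normalized pair $(\mathrm{out}(\tau|_X),\mathrm{out}(\tau|_{V\setminus X}))$.

**Lemma 2 (Signatures).** *Suppose the cut matrices of $X$ have at most $u$ unions and $c$ chains each. There are at most $c^{48}$ signatures at $X$, and at most $u^6$ for two-valued timings. If answer sets $M$ and $M'$ have correct timings with the same signature, then $(M\cap X)\cup(M'\setminus X)$ is an answer set. For tight programs, this also holds with two-valued timings.*

*Proof.* Let $h$ be the largest height of the six matrices, so $2^h\le c$. If $h=0$, there is only one signature. Assume $h\geq1$.

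The level sets of a component form a chain of a cut matrix or of its transpose. Thus a component has at most $h$ non-default values, and after normalization these lie in $\{1,\dots,6h,\infty\}$. A component is determined by its chain and its set of non-default values. By Observation 1(1), this leaves at most $c\cdot2^{6h+1}\le c^8$ possibilities for each of the six components. A two-valued component is determined by a single union.

For the exchange property, apply an automorphism to the second timing so that the two pairs of profiles become equal. Use the first timing on $X$ and the second elsewhere. Each vertex sees the same values of $\mathrm{pos}$, $\mathrm{neg}$, and $\mathrm{der}$ as in the timing it came from, so it is correct. ∎

*Proof of Theorem 2.* We use the existence of bounded-degree expanders (see Hoory, Linial, and Wigderson 2006). There are constants $d$ and $\delta>0$ such that, for every $k\geq1$, some graph $G$ on $k+1$ vertices has maximum degree at most $d$ and the following property: at least $\delta|S|$ edges leave every set $S$ containing at most half of the vertices. Let
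$$F_k=\bigwedge_{xy\in E(G)}(\neg x\vee\neg y).$$

Take a BD of a program representing $F_k$. Every variable is true in some model, so it is a leaf of the BD. By repeatedly descending to the child with more variables, we find a side $X$ containing between one third and two thirds of the variables.

At least $\delta k/3$ edges of $G$ have exactly one end in $X$. Greedily choose among them an induced matching $Q$ of $G$. Each choice excludes at most $2d^2$ edges, so $|Q|\ge\delta k/(6d^2)$.

For $Z\subseteq Q$, take the end inside $X$ of each edge of $Z$, and the end outside $X$ of each edge of $Q\setminus Z$. These variables form a model of $F_k$. Fix an answer set $M_Z$ for it and a correct timing.

Let $Z\ne Z'$, and assume without loss of generality that $Z\setminus Z'$ contains an edge. Then $(M_Z\cap X)\cup(M_{Z'}\setminus X)$ contains both ends of that edge and is not an answer set. By Lemma 2, all $2^{|Q|}$ signatures differ. Hence some cut matrix of $X$ has at least $2^{|Q|/48}$ chains. For a tight program, some cut matrix has at least $2^{|Q|/6}$ unions.

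Take $\varepsilon=\delta/(288d^2)$. The bounds on width follow from Observation 1(3) and (4). ∎

*Proof of Theorem 4.* For a side $X$, let $\mathrm{Tab}(X)$ contain the pairs $(\mathrm{out}(\tau),q)$ such that

- $\tau$ is a timing of $X$ and $q$ is a candidate for $V\setminus X$, and
- all vertices of $X$ are correct when $q$ supplies the contribution of $V\setminus X$ to their maxima and minima.

By Lemma 1, the program is consistent if and only if $\mathrm{Tab}(V)\neq\emptyset$. Tables are closed under automorphisms, so we store only normalized pairs.

Let $X$ have children $Y$ and $Z$. Splitting and joining timings shows that $\mathrm{Tab}(X)$ consists exactly of the pairs $(p_Y\oplus p_Z,q)$, for candidates $p_Y,p_Z,q$ for $Y,Z,V\setminus X$, such that
$$(p_Y,\;p_Z\oplus q)\in\mathrm{Tab}(Y)\quad\text{and}\quad(p_Z,\;p_Y\oplus q)\in\mathrm{Tab}(Z).$$

Let $h\le\log c$ be the largest height of a cut matrix. A triple $(p_Y,p_Z,q)$ has at most $9h$ positive finite values, so it suffices to try triples in which these lie in $\{1,\dots,9h\}$. As in Lemma 2, there are $c^{O(1)}$ such triples. They can be listed in time $\mathrm{poly}(c,\|\Pi\|)$ by closing rows or columns under union and then enumerating chains.

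At a leaf $v$, try all $q$ whose positive finite values lie in $\{2,4,\dots,6h\}$, and all $\tau(v)\in\{1,\dots,6h+1,\infty\}$. This covers every case up to automorphism.

For tight programs, run the same algorithm on two-valued timings. Then there are at most $u^9$ triples. ∎

## B The Universal Reduction

We prove Theorem 6. As in Hecher (2023), the assignments of a bag are processed one after another.

**Schedules.** A *schedule* is a sequence $S_1\subseteq\dots\subseteq S_m$ of unions of $A$. For the normal case, take $m=\mathrm{ht}(A)$. Padding chains with $\emptyset$ shows that there are at least $\mathrm{ch}(A)$ schedules. For the tight case, take $m=1$, which gives $\mathrm{un}(A)$ schedules.

In both cases we can fix, for each edge $tt'$ of $T$, an injection from the assignments of $\chi(t)\cap\chi(t')$ to schedules. We also fix rows $i_1,\dots,i_m$ and columns $j_1,\dots,j_m$ as in Observation 1(2).

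**Selection.** Let $\alpha_1,\dots,\alpha_N$ be the assignments of $\chi(t)$ that satisfy the clause with home $t$, if there is one. With atoms private to $t$, we add the following rules, where $1\le\nu\le N$:
$$s_\nu\leftarrow\neg\hat s_\nu,\neg o_{\nu-1},\qquad\hat s_\nu\leftarrow\neg s_\nu,\qquad o_\nu\leftarrow s_\nu,\qquad o_\nu\leftarrow o_{\nu-1}.\tag{7}$$
We also add the constraint $\leftarrow\neg o_N$. The atom $o_0$ has no rule. Thus exactly one $s_\nu$ is selected. If $t$ is home to $x$, we add $x\leftarrow s_\nu$ whenever $\alpha_\nu$ makes $x$ true.

**Channels.** Each ordered pair $(t,t')$ of adjacent nodes has a *channel* with its own atoms. Node $t$ is its writer and $t'$ its reader. The $N$ assignments of $t$ give schedules $S^1,\dots,S^N$, and the $N'$ assignments of $t'$ give schedules $R^1,\dots,R^{N'}$. We mark the selection atoms of $t'$ with a prime.

The writer has atoms $p_{\nu,i}$ for $0\le\nu\le N$ and all rows $i$. Let $P_{\nu,j}=\{p_{\nu,i}\mid i\in C_j\}$.

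For the reader, number the pairs $(\nu,j)$, where $1\le\nu\le N'$ and $j$ is a column, lexicographically as $\mu=1,\dots,K$. The reader has atoms $d_{\mu,e}$ for $0\le\mu\le K$ and $1\le e\le m$. Let $D_{\mu,0}=\emptyset$ and
$$D_{\mu,e}=\{d_{\mu,e'}\mid i_{e'}\in C_{j_e}\}.$$
This set contains $d_{\mu,e}$ and no $d_{\mu,e'}$ with $e'>e$.

For $1\le\nu\le N$ and $1\le e\le m$, the writer has the rules
$$p_{\nu,i}\leftarrow s_\nu,\,D_{K,e-1}\qquad\text{for }i\in S^\nu_e,\tag{8}$$
$$p_{\nu,i}\leftarrow P_{\nu-1,j}\qquad\text{for all columns }j\text{ and }i\in C_j.\tag{9}$$
For $1\le e\le m$, the reader has the fact $d_{0,e}$ and the constraint $\leftarrow\neg d_{K,e}$. For the pair $(\nu,j)$ with number $\mu$, it has the rules
$$d_{\mu,e}\leftarrow D_{\mu-1,e}\qquad\text{if }C_j\not\subseteq R^\nu_e,\tag{10}$$
$$d_{\mu,e}\leftarrow D_{\mu-1,e},\,\hat s'_\nu\quad\text{and}\quad d_{\mu,e}\leftarrow D_{\mu-1,e},\,P_{N,j}\qquad\text{if }C_j\subseteq R^\nu_e.\tag{11}$$
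In round $e$, the writer releases the rows in its $e$-th set. The reader opens the next round once all rows in its own $e$-th set have arrived.

**Lemma 3 (Channels).** *Let $S$ and $R$ be the schedules selected by the writer and the reader. All atoms $d_{K,e}$ are derived if and only if $R_e\subseteq S_e$ for every $e$.*

*Proof.* Assume the inclusions. We show by induction on $e$ that $d_{\mu,e}$ is derived for all $\mu$. The set $D_{K,e-1}$ is already derived. Rules (8) therefore give $p_{\nu,i}$ for the selected $\nu$ and all $i\in S_e$. Since $S_e$ is a union of columns, Rules (9) pass these atoms on to $p_{N,i}$. Now Rules (10) and (11) give $d_{1,e},\dots,d_{K,e}$ in turn.

Conversely, suppose $R_e\not\subseteq S_e$. Consider the atoms $p_{\nu,i}$ with $i\notin S_e$ and the atoms $d_{K,e'}$ with $e'\ge e$. We claim that none of them can be the first among them to be derived.

- For such an atom $p_{\nu,i}$, Rule (9) needs $p_{\nu-1,i}$. Rule (8) needs $d_{K,e'-1}$ for some $e'>e$.
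- The atom $d_{K,e'}$ needs all earlier atoms $d_{\mu,e'}$. By Rules (11), it therefore needs $p_{N,i}$ for every $i\in R_{e'}$. As $R_e\subseteq R_{e'}$, one such row lies outside $S_e$.

Hence $d_{K,e}$ is not derived. ∎

*Proof of Theorem 6.* Once the selections are fixed, the remaining rules with a head form a Horn program. By Lemma 3, both channels of an edge succeed exactly when its two nodes select the same schedule. This means that they agree on their shared variables. So the program represents $F$.

For $m=1$, Rules (8) contain no $d$-atoms, and the program is tight. The size bound follows from $N,N'\le2^{k+1}$.

It remains to construct the BD. A *group* consists of the atoms $p_{\nu,\cdot}$ for one $\nu$, or the atoms $d_{\mu,\cdot}$ for one $\mu$, of one channel. The groups $p_{N,\cdot}$ and $d_{K,\cdot}$ are *final*. Identify $p_{\nu,i}$ with row $i$ and $d_{\mu,e}$ with row $i_e$. Every positive body then meets a group in the restriction of a column of $A$, or not at all. Thus the rows of one group in a positive cut matrix form a pattern of $A$. Any single row is also a pattern of $A$, since $A\neq0$.

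The list $L_t$ starts with the variable whose home is $t$, if any. It continues with segments $\nu=0,\dots,N$, where $N$ is the number of assignments at $t$. Segment $\nu$ contains, in this order,

- the selection atoms with index $\nu$;
- the groups $p_{\nu,\cdot}$ of the channels written by $t$;
- the groups $d_{\mu,\cdot}$ belonging to $\nu$ in the channels read by $t$, by increasing $\mu$. The group $d_{0,\cdot}$ belongs to segment 0.

Each atom is directly followed by its rules and its constraint. The only exception is that a rule $x\leftarrow s_\nu$ is placed after the rule for $s_\nu$. Atoms that occur in no rule are omitted.

Consider a $t$-side whose prefix ends in segment $\nu$, taking $\nu=0$ if it ends earlier. Outside the groups, at most five atoms have crossing edges: the home variable, $s_\nu$, $\hat s_\nu$, $o_{\nu-1}$, and $o_\nu$. At most one group atom has crossing head or negative edges. So the head and negative matrices have at most six nonzero rows.

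Positive edges of groups cross only in the at most six channels incident with $t$. A non-final group occurs in bodies only among the rules of the next group, which lies in the same list. Hence at most two non-final groups per channel have crossing positive edges, besides the two final groups.

The rows of each cut matrix thus split into at most $6\cdot4+5=29$ patterns of $A$. The same holds for singletons, since a body involves at most two groups and two further atoms. Monotonicity and subadditivity give $f$-width at most $29f(A)$. ∎

Finally, we justify the use of nonzero rows in place of treewidth.

**Observation 2.** *Let $w$ be the width of a program for the measure that counts nonzero rows, and let $k$ be its primal treewidth. Then $w\le k+1$ and $k\le12w$.*

*Proof.* Given a TD with at most two children per node, put each atom and each rule into the list of a node whose bag covers it. At a $t$-side, every atom with a crossing edge lies in $\chi(t)$. At a singleton, at most $k+1$ atoms have crossing edges.

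Conversely, take a BD of width $w$. Put each atom $a$ into the bags of all nodes on the paths from leaf $a$ to the rules containing $a$. This is a TD. A leaf bag has at most $3w$ atoms. An atom in the bag of an inner node has a crossing edge at one of the two children, so such a bag has at most $12w$ atoms. ∎
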